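# A SHORT PROOF OF REGRET OPTIMALITY IN THE ASSOCIATIVE PREDICTION GAME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A linear key-value memory with bounded data and key rank $\kappa$ has minimax regret $\Theta(\kappa\log(T/\kappa))$, and the Vovk–Azoury–Warmuth (VAW) readout attains this rate. We give a short, self-contained proof of this theorem in the form stated by Anonymous (2027). The simplification lies in the lower bound. Earlier proofs build a hard adversary from a prior or a backward recursion, and then estimate its gain round by round. We exponentiate the regret inequality and average it over all sign sequences. This removes the learner and leaves one scalar integral. The argument also raises the stated lower-bound constant from $1/48$ to $1/4$.

## 1 INTRODUCTION

Test-time memories predict a value from each incoming key and then learn from the observed pair. Anonymous (2027), which we call the source paper, models them as online regression algorithms. Its main optimality result, Theorem 2, gives a log-determinant regret bound for VAW and shows that no causal forecaster has a better worst-case order.

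The upper bound needs only a few lines of algebra. The lower bound has required more work, because independent fair signs on repeated basis keys force only constant expected regret per coordinate. Existing proofs therefore design dependent labels and study how well they can be predicted. This suggests a question: *can the logarithm be obtained without designing an adversary?*

Fair signs turn out to be enough, provided that we exponentiate before averaging. A worst-case guarantee holds on every sequence, so it controls an exponential moment of the comparator's gain. That moment grows polynomially with the horizon.

Our contribution is this lower-bound proof. Combined with a direct version of the classical upper-bound argument, it proves the whole theorem in about a page (Appendices B.1 and B.2). None of the works cited below is needed to check it.

## 2 RELATED WORK

**Upper bounds.** The forecaster and its guarantee are due to Vovk (2001) and Azoury and Warmuth (2001). Orabona (2019) gives a short derivation through follow-the-regularized-leader. Our version telescopes the minimum of the ridge objective, as in that framework (McMahan, 2017), and then uses the standard determinant potential. We claim no new idea for this half.

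**Lower bounds.** Vovk (2001) uses basis keys and Bernoulli labels with a Beta prior. The source paper takes the uniform prior and computes posterior variances, which is the simplest earlier proof we know. Mayo et al. (2022) also adapt Vovk's construction, while Gaillard et al. (2019) analyze it with the van Trees inequality. A second approach solves the game against constant comparators by backward induction (Takimoto and Warmuth, 2000; Abernethy et al., 2009). Chen et al. (2026) use fair signs with adaptive keys and a first-moment bound, but obtain their one-dimensional logarithmic lower bound from the Beta construction. We keep Vovk's basis keys.

**Exponential averaging.** Exponentiating regret and summing over all sequences is the method of Shtarkov (1987) for logarithmic loss, and it is the closest ancestor of our proof. The square-loss supermartingale we use is standard (see Vovk, 2007). Kalnishkan et al. (2005) prove the related fact that few strings are easy to predict. Rakhlin and Sridharan (2017) convert regret inequalities into martingale tail bounds, and we use such a conversion to bound regret from below. The resulting moment is the normalized partition function of the critical Curie–Weiss model. Its Gaussian (Hubbard–Stratonovich) representation and quartic behavior are classical (see Ellis and Newman, 1978). We know of no earlier proof of the regression lower bound that combines these ingredients.

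## 3 THE PREDICTION SETTING

**The game.** In round $t\le T$, a forecaster sees $k_t\in\mathbb R^d$, outputs $\widehat v_t\in\mathbb R^m$, and then sees $v_t$. For $U\in\mathbb R^{m\times d}$, write

$$\ell_t(U)=\tfrac12\|Uk_t-v_t\|_2^2,\qquad \mathrm{Reg}_T(\widehat v;U)=\sum_{t=1}^T\Big[\tfrac12\|\widehat v_t-v_t\|_2^2-\ell_t(U)\Big].$$

Fix integers $1\le\kappa\le d$ and $T\ge2\kappa$. A scalar-valued stream is *admissible* if $\|k_t\|_2\le1$, $|v_t|\le1$, and $\sum_t k_tk_t^\top$ has rank at most $\kappa$. The minimax regret is

$$\mathfrak R_T^*=\inf_{\text{forecasters}}\ \sup_{\text{admissible streams}}\ \mathbb E\max_{\|u\|_2\le\sqrt\kappa}\mathrm{Reg}_T(\widehat v;u).$$

Forecasters are causal and may be randomized. The expectation is over their randomness.

**The memory.** For $\lambda>0$, put

$$A_t=\lambda I+\sum_{s\le t}k_sk_s^\top,\qquad C_t=\sum_{s\le t}v_sk_s^\top,\qquad L_T=\log\frac{\det A_T}{\det A_0}.$$

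VAW predicts $\widehat v_t=V_tk_t$, where $V_t=C_{t-1}A_t^{-1}$.

## 4 WHY IS LOGARITHMIC REGRET OPTIMAL?

The following statement is Theorem 2 of the source paper, with $1/4$ in place of $1/48$.

**THEOREM 1 (VAW bound and minimax rate).** *If $\|v_t\|_2\le B_v$ for all $t$, then VAW obeys*

$$\mathrm{Reg}_T(\widehat v;U)\le\frac\lambda2\|U\|_{\mathrm F}^2+\frac{B_v^2}{2}L_T\qquad\text{for all }U.\tag{1}$$

*In the bounded scalar game,*

$$\frac\kappa4\log\frac T\kappa\ \le\ \mathfrak R_T^*\ \le\ \frac\kappa2+\frac\kappa2\log\Big(1+\frac T\kappa\Big),\tag{2}$$

*and VAW guarantees the right side when $\lambda=1$.* Appendix B.1 proves the upper bounds, and Appendix B.2 proves the lower bound.

**Why it holds.** The VAW matrix misses the normal equations of round $t$ by the single term $v_tk_t^\top$. The cost of these discrepancies sums to at most $B_v^2L_T/2$.

For the lower bound, consider one key repeated $n$ times, with labels $\varepsilon_t=\pm1$ and predictions $p_t$. Regret at most $R$ means

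$$\frac{(\varepsilon_1+\dots+\varepsilon_n)^2}{2n}\le R+\sum_t\Big(\varepsilon_tp_t-\frac{p_t^2}2\Big).$$

Under fair signs, the exponential of the right side has mean at most $e^R$. The exponential of the left side has mean at least $n^{1/4}$. Both facts come from the Taylor bounds for $\log\cosh$.

**Interpretation.** For a standard Gaussian $g$, the moment $\mathbb E e^{g^2/2}$ is infinite. A normalized sum of $n$ signs has Gaussian probabilities on a window of width about $n^{1/4}$. The lower bound is the logarithm of this width.

The lower bound uses streams fixed in advance, and the upper bound holds on every realization. Eq. 2 therefore also holds against adaptive adversaries.

## 5 BEYOND BASIS KEYS

The argument uses no posterior, so it extends to keys that are not orthogonal. This extension is not needed for Theorem 1.

**Proposition 1 (Every key sequence).** *Fix $\lambda>0$ and any keys $k_1,\dots,k_T$, known to the forecaster. For scalar values, let*

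$$\mathfrak V=\inf_{\text{forecasters}}\ \sup_{v\in[-1,1]^T}\ \sup_{u\in\mathbb R^d}\Big\{\mathbb E\,\mathrm{Reg}_T(\widehat v;u)-\frac\lambda2\|u\|_2^2\Big\}.$$

*Then*

$$\frac{L_T}2-\frac1{4\lambda^2}\sum_{t=1}^T\|k_t\|_2^4\ \le\ \mathfrak V\ \le\ \frac{L_T}2.$$

Appendix C.1 contains the proof.

**Interpretation.** If $\|k_t\|_2\le1$, $B_v=1$ and $\lambda\ge\sqrt T$, no forecaster improves Eq. 1 by more than an additive $1/4$, whatever the keys are.

## 6 DISCUSSION AND LIMITATIONS

Appendix A compares the steps required by the known lower-bound proofs. Our constant $1/4$ is twelve times the one in the source theorem, but it is not asymptotically sharp. The longer arguments of Vovk (2001) and Gaillard et al. (2019) reach the leading constant $1/2$ in our normalization. Proposition 1 can be vacuous for small $\lambda$. We do not treat the source paper's results on retrieval or drifting targets.

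## 7 CONCLUSION

Regret optimality in the associative game follows from two short calculations. Completing a square bounds the regret of VAW. Averaging an exponential over fair signs shows that every forecaster incurs regret of the same order on some stream.

## A COMPARISON OF LOWER-BOUND PROOFS

Table 1: What each proof constructs and verifies.

| Proof | Label construction | Treatment of the learner | Source of the logarithm |
|---|---|---|---|
| Vovk (2001); source paper | Beta prior on latent means | Identify the posterior and compute the Bayes risk in each round | Sum of the risks |
| Gaillard et al. (2019) | Tuned Beta prior | Van Trees inequality and Fisher information in each round | Sum of the estimation bounds |
| Takimoto and Warmuth (2000); Abernethy et al. (2009) | Strategy from a nonlinear recursion | Backward induction on a quadratic value function | Asymptotics of the recursion |
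| Appendix B.2 | None: all sign sequences have equal weight | $\cosh p\le e^{p^2/2}$ | Rescaling of $\int e^{-x^4/(12n)}dx$ |

## B PREDICTION: PROOF OF THEOREM 1

### B.1 The upper bounds

Let $F_t(W)=\frac\lambda2\|W\|_{\mathrm F}^2+\sum_{s\le t}\ell_s(W)$ and $a_t=k_t^\top A_t^{-1}k_t$. Up to a constant, $F_t(W)$ equals $\frac12\mathrm{Tr}(WA_tW^\top)-\mathrm{Tr}(WC_t^\top)$. Hence

$$F_t(W)=\min F_t+\tfrac12\big\|(WA_t-C_t)A_t^{-1/2}\big\|_{\mathrm F}^2 .$$

Since $V_tA_t-C_t=-v_tk_t^\top$,

$$\min F_{t-1}+\ell_t(V_t)\ \le\ F_t(V_t)\ =\ \min F_t+\tfrac12a_t\|v_t\|_2^2.\tag{3}$$

Also,

$$\frac{\det A_{t-1}}{\det A_t}=\det\big(I-A_t^{-1}k_tk_t^\top\big)=1-a_t\le e^{-a_t},\tag{4}$$

so $\sum_ta_t\le L_T$. Summing Eq. 3, with $\min F_0=0$ and $\min F_T\le F_T(U)$, proves Eq. 1.

On an admissible stream, $\sum_tk_tk_t^\top$ has at most $\kappa$ nonzero eigenvalues, whose sum is at most $T$. For $\lambda=1$, the AM–GM inequality gives $L_T\le\kappa\log(1+T/\kappa)$. Eq. 1 with $B_v=1$ and $\|u\|_2^2\le\kappa$ now yields the upper bound in Eq. 2. □

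### B.2 The lower bound

The second derivative of $\log\cosh x$ is $1-\tanh^2x\in[1-x^2,1]$. Integrating twice from zero gives

$$e^{-x^4/12}\ \le\ e^{-x^2/2}\cosh x\ \le\ 1\qquad(x\in\mathbb R).\tag{5}$$

**The regret inequality.** Take any forecaster with worst-case expected regret $R<\infty$. Let the keys cycle through the first $\kappa$ basis vectors. Key $i$ occurs $n_i\ge\lfloor T/\kappa\rfloor\ge2$ times, so $\frac32n_i\ge n_i+1>T/\kappa$.

For labels $\varepsilon\in\{-1,1\}^T$, let $s_i$ be the sum of the labels of key $i$. Let $p_t$ be the forecaster's mean prediction on this stream. It exists because $R<\infty$, and by causality it depends only on $\varepsilon_1,\dots,\varepsilon_{t-1}$. By Jensen's inequality, the expected loss in round $t$ is at least $\frac12(p_t-\varepsilon_t)^2$. The comparator $u=(s_1/n_1,\dots,s_\kappa/n_\kappa,0,\dots,0)$ has norm at most $\sqrt\kappa$. Expanding the squares in the regret against $u$ gives, for every $\varepsilon$,

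$$\sum_{i=1}^\kappa\frac{s_i^2}{2n_i}\ \le\ R+\sum_{t=1}^T\Big(\varepsilon_tp_t-\frac{p_t^2}2\Big).\tag{6}$$

**Exponentiate and average.** Let $\varepsilon$ be uniform. On the right, average over $\varepsilon_T,\varepsilon_{T-1},\dots,\varepsilon_1$ in turn. Each step produces the factor $e^{-p_t^2/2}\cosh p_t$, which Eq. 5 bounds by one. On the left, the $s_i$ are independent. Thus

$$\prod_{i=1}^\kappa Z_{n_i}\le e^R,\qquad\text{where }Z_n=\mathbb E\exp\frac{(\varepsilon_1+\dots+\varepsilon_n)^2}{2n}.\tag{7}$$

**One integral.** Apply $e^{y^2/2}=(2\pi)^{-1/2}\int_{\mathbb R} e^{xy-x^2/2}\,dx$ to $y=(\varepsilon_1+\dots+\varepsilon_n)/\sqrt n$. Averaging over the signs and using Eq. 5 gives

$$Z_n=\frac1{\sqrt{2\pi}}\int_{\mathbb R} e^{-x^2/2}\cosh^n\!\Big(\frac x{\sqrt n}\Big)dx\ \ge\ \frac1{\sqrt{2\pi}}\int_{\mathbb R} e^{-x^4/(12n)}dx=\Big(\frac{3n}{\pi^2}\Big)^{1/4}\int_{\mathbb R} e^{-z^4}dz.$$

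The last integral is at least $\int_{-1}^1(1-z^4)\,dz=8/5$. Since $(8/5)^4>5$ and $\pi^2<10$, we get $Z_{n_i}^4\ge\frac32n_i>T/\kappa$. Eq. 7 then gives $R\ge\frac\kappa4\log(T/\kappa)$, which completes the proof of Theorem 1. □

## C FURTHER CONSEQUENCES

### C.1 Proof of Proposition 1

The upper bound is Eq. 1. For the lower bound, take a forecaster whose worst-case penalized regret is $R<\infty$. On sign labels, put $b=\sum_t\varepsilon_tk_t$ and compare with $u=A_T^{-1}b$. Expanding the squares gives Eq. 6 with left side $\frac12b^\top A_T^{-1}b$. The same averaging yields

$$e^R\ge\mathbb E_\varepsilon\exp\big(\tfrac12b^\top A_T^{-1}b\big).$$

Let $g\sim N(0,\lambda^{-1}I)$ and $x_t=g^\top k_t$. Completing the square in the Gaussian integral, as in the method of mixtures (Abbasi-Yadkori et al., 2011), gives

$$\exp\big(\tfrac12b^\top A_T^{-1}b\big)=e^{L_T/2}\,\mathbb E_g\prod_te^{\varepsilon_tx_t-x_t^2/2}.$$

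Average over $\varepsilon$, and apply Eq. 5 followed by Jensen's inequality:

$$e^R\ \ge\ e^{L_T/2}\,\mathbb E_g\exp\Big(-\sum_t\frac{x_t^4}{12}\Big)\ \ge\ \exp\Big(\frac{L_T}2-\sum_t\frac{\mathbb E x_t^4}{12}\Big).$$

The claim follows from $\mathbb Ex_t^4=3\|k_t\|_2^4/\lambda^2$. □

### C.2 Ordinary ridge memory

The argument for Eq. 3 also recovers the source paper's stability result, its Theorem 1. Let $W_t=C_{t-1}A_{t-1}^{-1}$, $r_t=W_tk_t-v_t$, and $h_t=k_t^\top A_{t-1}^{-1}k_t$. Then $W_tA_t-C_t=r_tk_t^\top$, so Eq. 3 holds with $W_t$ in place of $V_t$ and $\|r_t\|_2^2$ in place of $\|v_t\|_2^2$. The regret of the predictions $W_tk_t$ is therefore at most

$$\frac\lambda2\|U\|_{\mathrm F}^2+\frac12\sum_ta_t\|r_t\|_2^2.$$

Since $\det A_t/\det A_{t-1}=1+h_t$, Eq. 4 gives $1-(1+h_t)^{-2}=a_t(2-a_t)\in[a_t,2a_t]$. The last term above is thus at most

$$S_T=\frac12\sum_t\|r_t\|_2^2\big(1-(1+h_t)^{-2}\big),$$

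and $S_T\le4B^2\sum_ta_t\le4B^2L_T$ whenever all $\|r_t\|_2\le2B$. □
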